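# Almost All 2-parameter Persistence Modules Are Determined by Learnable GRIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vectorizations of 2-parameter persistence such as GRIL are built from ranks, and ranks do not determine a module. We show that over $\mathbb Z_2$ they determine almost every module, once the bifiltration can be reparameterized as in an end-to-end layer. A single learnable weight lets the simplest GRIL recover the rank invariant. We prove that this invariant identifies almost every module with $n$ generators that vanishes at infinity, among modules of its size, up to interleaving distance $n^{-1/3+o(1)}$. With longer worms and a learnable reparameterization of the axes, GRIL identifies almost every module up to isomorphism. Without the weight, the simplest GRIL almost always confuses modules that are a constant distance apart.

## 1 Introduction

A 1-parameter persistence module is determined by its barcode, and the barcode can be read from its persistence landscape [6]. The situation changes with two parameters. Carlsson and Zomorodian [8] showed that no discrete invariant classifies these modules, and they proposed the *rank invariant* as a substitute. Multiparameter persistence landscapes [19] vectorize a part of it. GRIL [21] vectorizes the *generalized rank* [14] over intervals called worms, and D-GRIL [18] differentiates GRIL so that the bifiltration can be trained. The stated aim of this line of work is to keep as much of the module as possible. This raises two questions: how much do ranks lose, and can a trainable bifiltration recover it?

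The known completeness results for these invariants concern special classes or small neighborhoods. The rank invariant is complete on rectangle-decomposable modules [5], and generalized ranks are complete on interval-decomposable modules [9, 14]. Such modules are rare [1, 3]. The rank invariant is also locally complete, within a radius controlled by the gaps between grades [20]. Harrington, Tillmann and Torras-Pérez [13] study what is lost one step earlier, in passing from a bifiltration to its module.

In this paper, we answer both questions for almost all modules. We work over $\mathbb Z_2$, the field suggested in [18, 21], and use the uniform measure on modules with $n$ generators and $m$ relations in the unit square, where $n\le m\le 2n$. We prove three results.

1. **The rank invariant is asymptotically complete** (Theorem 4.2). For almost every $M$ that vanishes at infinity, every module of that size with the same rank invariant is within interleaving distance $n^{-1/3+o(1)}$ of $M$. Almost all modules vanish at infinity when $m-n\to\infty$. GRIL with 1-worms and one learnable weight recovers this invariant.
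2. **Generalized ranks are complete** (Theorem 4.5). Almost every $M$ is determined up to isomorphism, among all finitely presented modules, by the GRILs of its reparameterizations. Worms of polylogarithmic length suffice.
3. **The weight is necessary in the first result** (Theorem 4.6). For $m=n$, almost every $M$ that vanishes at infinity shares its 1-worm GRIL with a module at distance at least $1/40$.

To our knowledge, these are the first completeness results for rank invariants that hold for almost all modules. They are analogous to the theorem of Babai, Erdős and Selkow [2] that degree information, which is incomplete in general, identifies almost all graphs.

The main technical step concerns the intersection dimensions of four chains of subspaces. Such tables are the permutation arrays of Eriksson and Linusson [12]. Billey and Vakil [4] showed that the configurations with a given table can form very badly behaved spaces. We show that a random configuration over $\mathbb Z_2$ is determined by its table, except possibly near the ends of the chains.

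## 2 Overview

A module is given by a presentation matrix. For almost all modules, the generators nearly form an antichain, the relations nearly form a second antichain above it, and the matrix behaves like a uniformly random one. Such a module holds about $nm$ bits.

The rank invariant lists the ranks of certain submatrices. On the order of $n^3$ of them are square. Over a large field these are all invertible and say nothing about the matrix. Over $\mathbb Z_2$ each is singular with constant probability, so together they could hold enough information. The difficulty is that they are strongly dependent and that almost none of them exposes an individual entry.

We reveal the rows one at a time and follow every competing matrix that has the correct ranks so far. The submatrices with a one-dimensional kernel provide *test vectors*, both for the true matrix and for a competitor. Over $\mathbb Z_2$, the ranks give the value of the next row on every test vector. If the test vectors of the competitor satisfy a linear relation that the true ones do not, the next row eliminates it with probability $1/2$. If there is no such relation, the two sets of test vectors differ by a linear map, from which we build an interleaving.

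There are too many competitors to eliminate them all in one round. A first round shows that the survivors are correct in most places. This leaves few enough of them for a second round to finish the proof.

## 3 Background

Section 3.1 recalls presentations, Section 3.2 recalls GRIL, and Section 3.3 defines the measure on modules. All vector spaces are over $\mathbb Z_2$, and logarithms are in base 2.

### 3.1 Modules and presentations

We refer to [16, 17] for the facts in this subsection. A *grade vector* $\xi=(\xi_0,\xi_1)$ consists of $n$ points of $\mathbb R^2$, the *generators*, and $m$ points, the *relations*. They index the rows and the columns of a matrix $A$. The matrix is *admissible* if an entry is nonzero only when its generator is $\le$ its relation. We write $A[I,U]$ for the submatrix with rows $I$ and columns $U$.

Let $F_{\mathbf v}\subseteq\mathbb Z_2^n$ be spanned by the generators $\le\mathbf v$, and let $R_{\mathbf v}$ be spanned by the columns of the relations $\le \mathbf v$. The module presented by $A$ is
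$$M(\xi,A)_{\mathbf v}=F_{\mathbf v}/R_{\mathbf v}.$$
It *vanishes at infinity* if $A$ has rank $n$. Its *rank invariant* sends $\mathbf u\le\mathbf v$ to the rank of $M_{\mathbf u}\to M_{\mathbf v}$.

The grades $\xi_0,\xi_1$ of a minimal presentation, and the grades $\xi_2$ of a basis of its kernel, depend only on the module. Their multiplicities at $\mathbf v$ are the homology dimensions of
$$M_{\mathbf v-(\delta,\delta)}\to M_{\mathbf v-(\delta,0)}\oplus M_{\mathbf v-(0,\delta)}\to M_{\mathbf v}\qquad(\delta>0\text{ small}).\tag{1}$$
In particular, the dimensions of the spaces $M_{\mathbf v}$ determine the signed multiset $\xi_0-\xi_1+\xi_2$.

Call $\xi$ *generic* if its points have distinct $x$-coordinates and distinct $y$-coordinates. In that case $A$ is minimal exactly when no column lies in the span of the columns of smaller grade. Two minimal matrices present isomorphic modules exactly when $A'=gAh^{-1}$ for *basis changes* $g$ and $h$. These are matrices with unit diagonal whose $(i,i')$ entry vanishes unless grade $i$ is $\le$ grade $i'$.

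An *$\varepsilon$-interleaving* consists of natural maps $M_{\mathbf v}\to N_{\mathbf v+(\varepsilon,\varepsilon)}$ and $N_{\mathbf v}\to M_{\mathbf v+(\varepsilon,\varepsilon)}$ whose two composites are structure maps. The *interleaving distance* $d_I(M,N)$ is the infimum of such $\varepsilon$.

### 3.2 GRIL with learnable parameters

The generalized rank $\mathsf{rk}^M(I)$ is the rank of the canonical map $\varprojlim M|_I\to\varinjlim M|_I$.

**Definition 3.1** (GRIL [18, 21]). The *$\ell$-worm* $W^\ell_d(\mathbf p)$ is the union of the closed squares of side $2d$ centered at $\mathbf p+jd(1,-1)$, for integers $|j|<\ell$. We set
$$\lambda^M(\mathbf p,k,\ell)=\sup\{d\ge0:\mathsf{rk}^M(W^\ell_d(\mathbf p))\ge k\},\qquad \sup\emptyset=0.$$

For $\ell=1$ this is the landscape of [19].

A network placed before GRIL can replace a bifiltration function $(f_x,f_y)$ by $(\phi\circ f_x,\psi\circ f_y)$, where $\phi$ and $\psi$ are nondecreasing piecewise affine surjections of $\mathbb R$. The resulting *reparameterized* module $M^{\phi,\psi}$ has the same presentation matrix as $M$, with every grade moved by $(\phi,\psi)$. We write $M^\theta$ for the case $(f_x,\theta f_y)$ of a single weight $\theta>0$.

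### 3.3 Almost all modules

Let $\mathcal M_{n,m}$ be the set of isomorphism classes of modules that have a presentation with at most $n$ generators and at most $m$ relations, all in $[0,1]^2$. We always assume $n\le m\le2n$.

**Definition 3.2.** The *volume* of $\mathcal A\subseteq\mathcal M_{n,m}$ is
$$\int_{([0,1]^2)^{n+m}}\#\{M\in\mathcal A: M\text{ has a minimal presentation with grades }\xi\}\,d\xi .$$
A property holds for *almost all* modules if it fails on a fraction of the volume that tends to $0$ as $n\to\infty$.

This measure gives equal mass to all top-dimensional strata of $\mathcal M_{n,m}$ in the stratification of [13].

## 4 Completeness of GRIL

We describe almost all modules in Section 4.1. The three main results follow in Sections 4.2–4.4. Complete proofs are in Appendix A.

### 4.1 Typical modules

Put $\beta=\lceil\log^2n\rceil$. Let $z(\xi)$ be the number of generator–relation pairs in which the generator is not below the relation. A generic $\xi$ is *typical* if:

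1. each generator is comparable with at most $\beta$ other generators, and each relation with at most $\beta$ other relations;
2. $z(\xi)\le\log n$;
3. on each axis, the $k$-th smallest of the $n+m$ coordinates is within $n^{-1/3}$ of $k/(n+m)$, for all $k$.

**Proposition 4.1.** *Let $\delta_n\to0$. For each typical $\xi$, let $\mathcal B_\xi$ be a set of at most $\delta_n2^{nm}$ matrices, depending measurably on $\xi$. Then almost all modules have a minimal presentation $(\xi,A)$ with $\xi$ typical and $A\notin\mathcal B_\xi$.*

*The fraction of modules that vanish at infinity is bounded away from $0$ for large $n$, and it tends to $1$ if $m-n\to\infty$.*

*Overview of the proof:* Each comparable pair doubles the number of basis changes, and each pair counted by $z$ halves the number of matrices. Modules with nontrivial symmetry contribute a negligible share.

Thus it suffices to study a uniformly random matrix, without requiring it to be admissible.

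### 4.2 One learnable weight

**Theorem 4.2.** *There is a constant $C$ such that the following holds for almost all $M\in\mathcal M_{n,m}$ that vanish at infinity. If $N\in\mathcal M_{n,m}$ has the same rank invariant as $M$, then*
$$d_I(M,N)\le\varepsilon_n:=n^{-1/3}(\log n)^C .$$
*In particular, this bound holds if $\lambda^{M^\theta}(\cdot,\cdot,1)=\lambda^{N^\theta}(\cdot,\cdot,1)$ for all $\theta>0$.*

The theorem rests on a statement about random matrices. Fix a typical $\xi$ and regard the rows of $A$ as functionals on $E=\mathbb Z_2^m$. List them as $p_1,\dots,p_n$ by decreasing $x$-coordinate, and as $q_1,\dots,q_n$ by decreasing $y$-coordinate. Define
$$P_a=\ker p_1\cap\dots\cap\ker p_a,\qquad Q_b=\ker q_1\cap\dots\cap\ker q_b .$$
Let $X_i\subseteq E$ be the coordinate subspace of the $i$ leftmost relations, and $Y_j$ that of the $j$ lowest relations. A *cell* is an intersection
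$$C(a,b,i,j)=P_a\cap Q_b\cap X_i\cap Y_j .$$
Primes denote the same objects for another matrix $A'$. We call $A'$ a *twin* of $A$ if $\dim C'(a,b,i,j)=\dim C(a,b,i,j)$ for all $a,b$ and all $i,j\ge\beta$.

**Theorem 4.3.** *There is $\gamma=n^{2/3}(\log n)^{O(1)}$ such that a uniformly random $A$ has the following property with probability $1-n^{-\omega(1)}$, uniformly over typical $\xi$. For every twin $A'$ there is $G\in\mathrm{GL}(E)$ with*
$$GX_i=X_i,\quad GY_i=Y_i\quad(i\ge\gamma),\qquad GP_a=P'_a,\quad GQ_a=Q'_a\quad(\gamma\le a\le n-\gamma).$$

*Overview of the proofs:* Theorem 4.3 is proved by the two rounds described in Section 2. For Theorem 4.2, equal rank invariants force equal grades and make the two matrices twins. The map $G$ and the map it induces on generators raise coordinates by $O(\gamma/n)$, so they give an interleaving.

For each rank invariant $\rho$ that occurs in $\mathcal M_{n,m}$, choose a module $N_\rho\in\mathcal M_{n,m}$ that has it. Theorem 4.2 shows that every stable descriptor is nearly a function of the rank invariant.

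**Corollary 4.4.** *For almost all $M$ that vanish at infinity, with rank invariant $\rho$, every map $\Phi$ from $\mathcal M_{n,m}$ to a normed space that is 1-Lipschitz for $d_I$ satisfies $\|\Phi(M)-\Phi(N_\rho)\|\le\varepsilon_n$.*

### 4.3 Longer worms

Generalized ranks remove the error term, the hypothesis at infinity, and the bound on the size of $N$.

**Theorem 4.5.** *Let $\ell\ge\log^3n$. The following holds for almost all $M\in\mathcal M_{n,m}$. If $N$ is any finitely presented module and*
$$\lambda^{M^{\phi,\psi}}(\cdot,\cdot,\ell)=\lambda^{N^{\phi,\psi}}(\cdot,\cdot,\ell)\quad\text{for all }\phi,\psi,$$
*then $N\cong M$. The same conclusion holds if $M$ and $N$ have equal generalized ranks over all intervals.*

*Overview of the proof:* A reparameterized worm can follow any staircase with $O(\log^2 n)$ corners. Staircases reveal the linear dependencies among the columns on small sets of rows. Over $\mathbb Z_2$ these dependencies determine the matrix up to basis changes.

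### 4.4 Necessity of the weight

**Theorem 4.6.** *For almost all $M\in\mathcal M_{n,n}$ that vanish at infinity, there is $N\in\mathcal M_{n,n}$ with $\lambda^M(\cdot,\cdot,1)=\lambda^N(\cdot,\cdot,1)$ and $d_I(M,N)\ge1/40$.*

*Overview of the proof:* The 1-worm GRIL is determined by the persistence pairings along lines of slope 1. The transposition rule of [10] encodes all these pairings in $0.7n^2$ bits. Hence a typical fiber is too large to fit in a small ball.

### 4.5 Practical considerations

The choice of field matters. Suppose the generators and the relations form two antichains, one above the other. Take a random matrix over $\mathbb F_q$ with $q/n^4\to\infty$. With probability tending to 1, all $O(n^4)$ submatrices seen by the rank invariant have full rank. Almost all such matrices then have the same rank invariant.

Our theorems concern the information available to a trainable layer. They show that some parameter values separate two modules, and they do not show that gradient descent finds those values. They also assume exact equality of the invariants and give no Lipschitz inverse.

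Finally, the results are asymptotic, and we have not optimized the logarithmic factors. A typical module has a dense presentation. Modules of sparse graphs or point clouds follow other distributions [1], which we do not treat.

## 5 Conclusion

Over $\mathbb Z_2$, ranks lose very little on almost all 2-parameter persistence modules. The rank invariant identifies almost every module that vanishes at infinity up to a vanishing interleaving distance, and generalized ranks identify almost every module exactly. GRIL gains access to both through a learnable reparameterization, and for 1-worms this freedom is necessary. It remains open whether the reconstruction in Theorem 4.2 can be done in polynomial time, and whether it extends to odd prime fields or to modules of random geometric data.

## References

1. Á. J. Alonso, M. Kerber, P. Skraba. Probabilistic analysis of multiparameter persistence decompositions into intervals. arXiv:2403.11939.
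2. L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
3. U. Bauer, L. Scoccola. Multi-parameter persistence modules are generically indecomposable. arXiv:2211.15306.
4. S. Billey, R. Vakil. Intersections of Schubert varieties and other permutation array schemes. arXiv:math/0502468.
5. M. B. Botnan, V. Lebovici, S. Oudot. On rectangle-decomposable 2-parameter persistence modules. arXiv:2002.08894.
6. P. Bubenik. Statistical topological data analysis using persistence landscapes. *JMLR*, 2015.
7. G. Carlsson, V. de Silva, D. Morozov. Zigzag persistent homology and real-valued functions. *SoCG*, 2009.
8. G. Carlsson, A. Zomorodian. The theory of multidimensional persistence. *Discrete Comput. Geom.*, 2009.
9. N. Clause, W. Kim, F. Mémoli. The generalized rank invariant: Möbius invertibility, discriminating power, and connection to other invariants. arXiv:2207.11591.
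10. D. Cohen-Steiner, H. Edelsbrunner, D. Morozov. Vines and vineyards by updating persistence in linear time. *SoCG*, 2006.
11. T. K. Dey, W. Kim, F. Mémoli. Computing generalized rank invariant for 2-parameter persistence modules via zigzag persistence and its applications. *Discrete Comput. Geom.*, 2024.
12. K. Eriksson, S. Linusson. A decomposition of $Fl(n)^d$ indexed by permutation arrays. *Adv. Appl. Math.*, 2000.
13. H. A. Harrington, U. Tillmann, M. Torras-Pérez. The fiber of multiparameter persistent homology for simplicial complexes. arXiv:2608.04640.
14. W. Kim, F. Mémoli. Generalized persistence diagrams for persistence modules over posets. *J. Appl. Comput. Topol.*, 2021.
15. W. Kim, S. Moore. Bigraded Betti numbers and generalized persistence diagrams. *J. Appl. Comput. Topol.*, 2024.
16. M. Lesnick. The theory of the interleaving distance on multidimensional persistence modules. *Found. Comput. Math.*, 2015.
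17. M. Lesnick, M. Wright. Interactive visualization of 2-D persistence modules. arXiv:1512.00180.
18. S. Mukherjee, S. N. Samaga, C. Xin, S. Oudot, T. K. Dey. D-GRIL: End-to-end topological learning with 2-parameter persistence. arXiv:2406.07100.
19. O. Vipond. Multiparameter persistence landscapes. *JMLR*, 2020.
20. O. Vipond. Local equivalence of metrics for multiparameter persistence modules. Preprint, 2020.
21. C. Xin, S. Mukherjee, S. N. Samaga, T. K. Dey. GRIL: A 2-parameter persistence based vectorization for machine learning. arXiv:2304.04970.

## Appendix A: Formal Definitions and Proofs

Throughout, $n$ is large. An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$. All such bounds below are uniform, so we may intersect polynomially many of these events. We often use the following estimate:
$$\Pr[k\text{ uniformly random vectors of }\mathbb Z_2^r\text{ are linearly dependent}]\le2^{k-r}.\tag{2}$$

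### A.1 Proof of Proposition 4.1

The *order type* of a generic $\xi$ has three parts:

- the permutation $\pi$ relating the two coordinate orders of the generators;
- the corresponding permutation $\sigma$ of the relations;
- on each axis, the shuffle of the generators with the relations.

All order types have equal volume, and the number of modules with minimal grades $\xi$ depends only on the order type. A random module is therefore a uniformly random pair (order type, isomorphism class), together with two independent sorted lists of uniform coordinates. The lists satisfy condition 3 with probability $1-o(1)$, by Hoeffding's inequality. Fix such lists. We count pairs.

Let $c(\pi)$ be the number of comparable pairs in $\pi$. There are $2^{c(\pi)+c(\sigma)}$ pairs of basis changes. Put
$$Z_n=\sum_\pi2^{-c(\pi)},\qquad T=2^{nm}Z_nZ_m .$$
A permutation is encoded by the numbers $d_i\in\{0,\dots,i-1\}$ of points below its $i$-th point, and $c(\pi)=\sum d_i$. So $Z_n$ is nondecreasing. Under the weights $2^{-c(\pi)}/Z_n$, known as the Mallows distribution, we have $\Pr[d_i\ge k]\le2^{-k}$. By symmetry the same holds for the points above. Hence condition 1 holds with weight $1-o(1)$.

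Under condition 1 and $z=0$, all but a fraction $m2^{\beta-n}$ of the matrices are minimal. Thus there are at least $(1-o(1))T$ pairs. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, at least $T/4$ of them vanish at infinity.

*Large $z$.* The pairs with $z>n^{3/2}$ number at most $((n+m)!)^2\,2^{nm-n^{3/2}}=o(T)$. A shuffle is encoded by an integer partition of size at most $z$. So for given $\pi,\sigma$, at most $e^{O(\sqrt k)}$ order types have $z\le k$.

*Nontrivial stabilizers.* For a given order type, the number of orbits with a nontrivial stabilizer is at most
$$2\cdot2^{-c(\pi)-c(\sigma)}\sum_{(g,h)\ne(1,1)}\#\{A:(g-1)A=A(h-1)\}.$$
Let $r$ and $r'$ be the ranks of $g-1$ and $h-1$. Both matrices are strictly triangular. Solving column by column gives at most $2^{m(n-r)}$ solutions, and solving row by row gives at most $2^{n(m-r')}$.

A matrix of rank $r$ is determined by $r$ suitable rows and $r$ suitable columns. There are at most $n^{2r}$ choices of these. Let $D$ be the set of at most $2r$ indices involved. Given the choice, there are at most $2^{c(\pi)-c(\pi\setminus D)}$ matrices $g$, where $\pi\setminus D$ is the pattern left after deleting $D$. Each pattern comes from at most $n^{2r}$ permutations. Therefore
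$$\sum_\pi2^{-c(\pi)}\,\#\{g:\operatorname{rank}(g-1)=r\}\le n^{4r}Z_n,$$
and likewise for $h$. The pairs with $z\le n^{3/2}$ and a nontrivial stabilizer thus number at most
$$e^{O(n^{3/4})}\,T\sum_{(r,r')\ne(0,0)}m^{4(r+r')}2^{-n\max(r,r')}=o(T).$$

*The remaining pairs.* Each remaining orbit has $2^{c(\pi)+c(\sigma)}$ elements, and there are $2^{nm-z}$ admissible matrices. So the pairs with $z=k$ number at most $e^{O(\sqrt k)}2^{-k}T$. The total is $O(T)$, and the pairs that violate condition 1 or 2 number $o(T)$. The orbits contained in $\mathcal B_\xi$ number at most
$$T\sum_ke^{O(\sqrt k)}\min(2^{-k},\delta_n)=o(T).$$
This proves the first assertion and the lower bound on the fraction. For the last assertion, let $\mathcal B_\xi$ be the set of matrices of rank less than $n$, and use (2). ∎

### A.2 A spanning lemma

Two complete flags $X_\bullet,Y_\bullet$ of a $t$-dimensional space have an *adapted basis*. This is a basis $e_1,\dots,e_t$ with a permutation $\tau$ such that
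$$X_i=\langle e_c:c\le i\rangle,\qquad Y_j=\langle e_c:\tau(c)\le j\rangle .$$
The numbers $\dim X_i\cap Y_j$ determine $\tau$.

The flags are *$\mu$-narrow* if each point $(c,\tau(c))$ is comparable with at most $\mu$ others. This property passes to the flags induced on $X_i\cap Y_j$. The quantity $c+\tau(c)-t-1$ is the number of points below $(c,\tau(c))$ minus the number above it. So narrowness gives
$$|c+\tau(c)-t-1|\le\mu\quad\text{for all }c.\tag{3}$$
Condition (3) is equivalent to the following two conditions together:

- $X_i\cap Y_j=0$ whenever $i+j\le t-\mu$;
- $X_i+Y_j$ is the whole space whenever $i+j\ge t+\mu$.

It forces $|c-c'|<2\mu$ for comparable points, so in turn it implies $4\mu$-narrowness.

**Lemma A.1.** *Let $\mu\ge\beta$ and $\mu^5\le t\le2n$. Let $X_\bullet,Y_\bullet$ be $\mu$-narrow flags of a $t$-dimensional space. Let $\zeta_1,\zeta_2,\dots$ be independent uniform functionals, and put $S_k=\ker\zeta_1\cap\dots\cap\ker\zeta_k$. With overwhelming probability, the space is spanned by the one-dimensional spaces among*
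$$X_i\cap Y_j\cap S_k,\qquad i,j\ge\mu,\quad 0\le k\le\mu^5 .$$

*Proof.* The vector $e_c$ lies in $X_c\cap Y_{\tau(c)}$, which has dimension at most $\mu+1$. Raising the indices one at a time, we place $e_c$ in some $X_i\cap Y_j$ of dimension exactly $\mu^5$. So we may assume $t=\mu^5$.

Call a set $U$ of indices *regular* if the square matrix $(\zeta_k(e_c))_{k\le|U|,\,c\in U}$ is invertible.

**Claim.** Let $\emptyset=U_0\subset U_1\subset\dots\subset U_s$, where $s\ge\mu$ and each step adds at least $\mu$ indices. With overwhelming probability, at least $s/8$ of $U_1,\dots,U_s$ are regular.

By (2), all these matrices have corank at most $\mu/2$ with overwhelming probability. Condition on the matrix of $U_i$, of corank $d\le\mu/2$, and let $L=|U_{i+1}\setminus U_i|$. Eliminating the invertible part reduces the next matrix to
$$\begin{pmatrix}0&B_1\\B_2&B_3\end{pmatrix},$$
with independent uniform blocks of sizes $d\times L$, $L\times d$ and $L\times L$. It is invertible when $B_1$ and $B_2$ have rank $d$ and $B_3$ induces a bijection $\ker B_1\to\operatorname{coker}B_2$. This has probability at least
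$$(1-2^{-\mu/2})^2\prod_{i\ge1}(1-2^{-i})>1/4 .$$
Comparison with a binomial variable and Chernoff's bound prove the claim.

Let $\chi$ be a functional that vanishes on all the lines in the statement. We show that $\chi=0$.

*Step 1: $\chi$ is determined by its restriction to $X_{\mu^2}$.* Fix $c>\mu^2$. For $j\ge\tau(c)$, the sets $U=\{c'<c:\tau(c')\le j\}$ are nested and take every size from $\mu$ to $\mu^2$. By the claim, one of them of size at least $\mu$ is regular. Take the first such set. Then $X_c\cap Y_j\cap S_{|U|}$ is a line spanned by a vector $e_c+u_c$ with $u_c\in X_{c-1}$. Hence
$$\chi(e_c)=\chi(u_c).\tag{4}$$
Put $u_c=0$ if there is no such set. In either case, $u_c$ depends only on the values of the $\zeta_k$ on $X_c$.

*Step 2: no nonzero restriction is possible.* At least $t/(\mu+1)$ of the points $(c,\tau(c))$ are minimal. Discard those with $c\le\mu^2$ or $\tau(c)<\mu$, and keep every $\mu$-th of the rest. At least $\mu^3/2$ indices remain. Call such an index $c$ *active* if $\{1,\dots,c-1\}$ is regular. By the claim, at least $\mu^3/16$ indices are active.

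An active $c$ gives two of our lines:
$$X_c\cap Y_{\tau(c)}=\langle e_c\rangle,\qquad X_c\cap S_{c-1}=\langle e_c+\tilde u_c\rangle,\quad \tilde u_c\in X_{c-1}.$$
So $\chi(\tilde u_c)=0$.

Now fix a nonzero functional on $X_{\mu^2}$ and extend it by (4). Reveal the values of the $\zeta_k$ on $e_1,e_2,\dots$ in order. Before step $c$, we know both the extension on $X_{c-1}$ and whether $c$ is active. If it is active, $\tilde u_c$ is uniform in $X_{c-1}$, so the extension vanishes on it with probability $1/2$. The probability that some nonzero restriction survives $\mu^3/16$ active indices is therefore at most $2^{\mu^2-\mu^3/16}$. ∎

### A.3 Proof of Theorem 4.3

We use the parameters
$$\kappa=12\beta,\quad w_1=\kappa^5,\quad w_2=w_1^5,\quad w=4w_2,\quad a_1=\lceil w^3n^{2/3}\rceil,\quad\gamma=3a_1 .$$
The first four are polylogarithmic in $n$.

**Lemma A.2.** *With overwhelming probability, every cell $C=C(a,b,i,j)$ with $r=a+b\le n-w$ has the following properties. Put $u=\dim X_i\cap Y_j$.*

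1. *We have $u-r\le\dim C\le\max(0,u-r+\beta)$, and $\dim C=u-r$ if $u\ge r+\beta$.*
2. *The complete flags that $X_\bullet$ and $Y_\bullet$ induce on $C$ are $\kappa$-narrow.*
3. *If $\mu\in\{\kappa,w_1\}$ and $\dim C\ge\mu^5$, then $C$ is spanned by the one-dimensional cells $C(a,b',i',j')$ with*
$$b\le b'\le b+\mu^5,\quad i'\le i,\quad j'\le j,\quad \dim C\cap X_{i'}\ge\mu,\quad\dim C\cap Y_{j'}\ge\mu .$$
*The same holds with $a$ increased in place of $b$.*

*Proof.* By (3) applied to the generators, $p_1,\dots,p_a,q_1,\dots,q_b$ are different rows of $A$ whenever $a+b\le n-\beta$. So $C$ is the kernel of a uniform $r\times u$ matrix, and part 1 follows from (2).

For part 2, let $t=\dim C\ge1$ and take $i'\le i$, $j'\le j$. Let $d_1,d_2$ be the dimensions of $C\cap X_{i'}$ and $C\cap Y_{j'}$. Let $u_1,u_2,u_{12}$ be the dimensions of $X_{i'}\cap Y_j$, $X_i\cap Y_{j'}$ and $X_{i'}\cap Y_{j'}$. By (3) on $X_i\cap Y_j$,
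$$u_{12}\le\max(0,u_1+u_2-u+\beta),$$
and $u_{12}=u_1+u_2-u$ whenever $u_1+u_2\ge u+\beta$.

If $d_1+d_2\le t-3\beta$, part 1 gives $u_{12}\le\max(0,r-\beta)$. Hence $C\cap X_{i'}\cap Y_{j'}=0$.

If $d_1+d_2\ge t+3\beta$, part 1 gives $u_1+u_2-u\ge r+\beta$. The exact formula of part 1 then applies to all four cells, and the sum of $C\cap X_{i'}$ and $C\cap Y_{j'}$ has dimension $u_1+u_2-u_{12}-r=t$.

Thus (3) holds on $C$ with $3\beta$, which proves part 2.

For part 3, condition on the rows that define $C$. Apply Lemma A.1 to the restrictions to $C$ of the next $\mu^5$ rows. ∎

We call $A$ *good* if it satisfies Lemma A.2. For a good $A$ and $a+b\ge2\beta$, the cells $C(a,b,\beta,m)$ and $C(a,b,m,\beta)$ vanish. So in this range a twin has the correct cell dimensions for all $i,j$.

**Candidates.** Let $w\le a\le n/2$ and $h\in\{w/2,w\}$. A *candidate* of level $a$ and height $h$ is a vector space $K$ with three chains of subspaces:

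- increasing chains $X'_i$ and $Y'_j$, for $0\le i,j\le m$, with $X'_m=Y'_m=K$;
- a decreasing chain $Q'_b$, for $0\le b\le h$, with $Q'_0=K$.

We require that
$$\dim Q'_b\cap X'_i\cap Y'_j=\dim C(a,b,i,j)\quad\text{for all }b\le h\text{ and all }i,j.$$
The space on the left is the *counterpart* of the cell on the right.

A *child* of $K$ is a hyperplane of $K$ that, with the induced chains, is a candidate of level $a+1$. A *lineage* is a sequence of successive children. Every twin of a good matrix gives the lineage $P'_w\supset P'_{w+1}\supset\cdots$.

A *test* is a triple $s=(b,i,j)$ with $b\le h$ and $\dim C(a,b,i,j)=1$. Let $\eta_s\in P_a$ and $\eta'_s\in K$ be the nonzero vectors of this cell and of its counterpart. Let $\Gamma\subseteq P_a\oplus K$ be the span of all pairs $(\eta_s,\eta'_s)$. The *excess* of $K$ is
$$\operatorname{ex}(K)=\dim\Gamma-\dim P_a .$$
If $A$ is good, the $\eta_s$ span $P_a$. Then the excess is the dimension of the kernel of $\Gamma\to P_a$. It is zero exactly when $\eta_s\mapsto\eta'_s$ extends to a linear map.

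**Lemma A.3** (elimination). *Suppose a list of at most $2^B$ candidates of level $a$ is determined by $p_1,\dots,p_a,q_1,\dots,q_w$, and let $a+R\le n/2$. With probability at least $1-2^{-B}$, every lineage $K_0\supset\dots\supset K_R$ that starts in the list satisfies $\sum_{k<R}\operatorname{ex}(K_k)\le2B$.*

*Proof.* Consider a candidate $K$ of level $a'$, and put $t=\dim K=\dim P_{a'}$. Given the earlier rows, $p_{a'+1}$ restricts to a uniform functional on $P_{a'}$.

Suppose $\ker\chi$ is a child of $K$. Then $\chi(\eta'_s)=0$ exactly when $p_{a'+1}(\eta_s)=0$. Over $\mathbb Z_2$ this says that the pair $(p_{a'+1},\chi)$ vanishes on $\Gamma$. There are $2^{2t-\dim\Gamma}$ pairs of functionals that do so. Hence the expected number of children is at most
$$2^{t-\dim\Gamma}=2^{-\operatorname{ex}(K)} .$$

Let $W_k$ be the sum of $2^{\operatorname{ex}(K_0)+\dots+\operatorname{ex}(K_{k-1})}$ over all lineages $K_0\supset\dots\supset K_k$ that start in the list. We have shown that $W_k$ is a supermartingale, and $W_0\le2^B$. Apply Markov's inequality to $W_R$. ∎

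**Lemma A.4** (rigidity). *Let $A$ be good, and let $K$ be a candidate of level $a$ and height $h$. Let $C=C(a,0,i,j)$ have dimension at least $3w_1$, with counterpart $C'$. Suppose a linear map $g\colon C\to C'$ satisfies $g\eta_s=\eta'_s$ for all tests $s=(b,i',j')$ with $i'\le i$ and $j'\le j$.*

*Then $g$ is bijective. It maps each cell $C(a,b,i',j')$ of dimension at least $w_1$, with $b\le h-w_1$, $i'\le i$ and $j'\le j$, onto its counterpart.*

*Proof.* By Lemma A.2(3) with $\mu=\kappa$, each such cell is spanned by test vectors. So $g$ maps it into its counterpart, and it remains to prove injectivity.

Let $D_\bullet$ be the complete flag induced by $X_\bullet$ on $C$, with counterpart $D'_\bullet$. For $d>w_1$, some test vector $\eta_s$ lies in $D_d\setminus D_{d-1}$. The intersection $\langle\eta_s\rangle\cap D_{d-1}$ is a cell of dimension zero, so $\eta'_s\notin D'_{d-1}$. Since $gD_{d-1}\subseteq D'_{d-1}$, no vector of $D_d\setminus D_{d-1}$ lies in $\ker g$. Thus $\ker g\subseteq D_{w_1}$.

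The same argument applies to the flag induced by $Y_\bullet$. The two resulting subspaces of dimension $w_1$ meet trivially, by Lemma A.2(2) and (3). ∎

**Lemma A.5** (few survivors). *Let $A$ be good. Consider the candidates of a given level $a$ with height $w$ and excess at most $8wn^{1/3}$. Their truncations to height $w/2$ fall into $2^{O(w^2n^{2/3})}$ isomorphism classes.*

*Proof.* Let $\bar X_\bullet,\bar Y_\bullet$ be the complete flags induced on $P_a$, with adapted basis $e_1,\dots,e_t$ and permutation $\tau$. The flags $\bar X'_\bullet,\bar Y'_\bullet$ of any candidate $K$ have the same permutation. Put $L=\lfloor n^{1/3}\rfloor$, and define the *blocks*
$$C_k=\bar X_{kL}\cap\bar Y_{t-(k-1)L-\kappa},\qquad1\le k\le t/L .$$
By (3), $C_k$ is spanned by basis vectors with indices in $((k-1)L,kL]$, including all but possibly the first $2\kappa$. So the blocks are linearly independent, and so are their counterparts $C'_k$.

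Let $\Gamma_k\subseteq C_k\oplus C'_k$ be spanned by the pairs $(\eta_s,\eta_s')$ of the tests within $C_k$. It projects onto $C_k$. The kernels of these projections are independent, and they all lie in the kernel of $\Gamma\to P_a$. Hence, for all but $\operatorname{ex}(K)$ blocks, $\Gamma_k$ is the graph of a map $g_k$ to which Lemma A.4 applies. Call these blocks *matched*.

Call an index $c$ *interior* if $(k-1)L+2w_1<c\le kL-2w_1$ for a matched block $C_k$. For such $c$, the spaces $C_k\cap\bar X_{c-1}$ and $C_k\cap\bar Y_{\tau(c)}$ have dimension at least $2w_1-2\kappa\ge w_1$. By Lemma A.4,
$$e'_c:=g_ke_c\in(\bar X'_c\setminus\bar X'_{c-1})\cap\bar Y'_{\tau(c)} .$$
For every other index $c$, choose any $e'_c$ in the corresponding set. The vectors $e'_c$ form an adapted basis of $K$.

Choose functionals $q'_b$ on $K$ with $Q'_b=Q'_{b-1}\cap\ker q'_b$. The values $q'_b(e'_c)$ for $b\le w/2$ determine the truncation up to isomorphism.

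On a matched block, Lemma A.4 shows that $q'_b\circ g_k$ vanishes on $C_k\cap Q_b$. So it is a linear combination of the restrictions of $q_1,\dots,q_b$. Thus $w^2$ bits per block specify all the values at interior indices. There are $O(n^{2/3})$ blocks. There are $O(wn^{2/3})$ other indices, and each needs at most $w$ bits. One more bit per block records whether it is matched. ∎

*Proof of Theorem 4.3.* We work on the event that $A$ is good and that the following applications of Lemma A.3 succeed. Let $A'$ be any twin.

**First round.** The candidate $P'_w$ of height $w$ is determined by $2w$ functionals on $E$. So it belongs to a list of at most $2^{4wn}$ candidates. Apply Lemma A.3 with $R=\lceil n^{2/3}\rceil$. At some level $a<w+R$, the candidate $P'_a$ has excess at most $8wn^{1/3}$.

**Second round.** For each level $a$ with $w\le a<w+R$, list one representative of each class of truncations described in Lemma A.5. Put $B=\lceil w^{5/2}n^{2/3}\rceil$, and use the empty list if there are more than $2^B$ classes. This list depends only on $p_1,\dots,p_a,q_1,\dots,q_w$, and it is complete when $A$ is good.

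Apply Lemma A.3 to each list, with lineages of $2B+1$ steps. Excesses are nonnegative integers. So at some level $a^*\le a_1$, the candidate $P'_{a^*}$ of height $w/2$ has excess zero. Lemma A.4 gives a bijection $g\colon P_{a^*}\to P'_{a^*}$. It maps the following spaces onto their counterparts:

- $P_{a^*}\cap Q_b$ for $b\le w_2$;
- $P_{a^*}\cap X_i$ and $P_{a^*}\cap Y_j$, whenever they have dimension at least $w_1$.

**Propagation.** We show by induction that $gP_a=P'_a$ for $a^*\le a\le n-2a_1$. Assume it for $a$. By Lemma A.2(3) with $\mu=w_1$, the space $P_a$ is spanned by lines that are intersections of $P_a$ with spaces from the list above. So $g$ maps each of these lines to its counterpart.

Such a line lies in $P_{a+1}$ exactly when its counterpart lies in $P'_{a+1}$. Over $\mathbb Z_2$, this gives $p'_{a+1}\circ g=p_{a+1}$ on a spanning set of $P_a$. Hence $gP_{a+1}=P'_{a+1}$.

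Now run the same induction on $b$, using the version of Lemma A.2(3) in which $a$ increases. It gives
$$g(P_{a^*}\cap Q_b)=P'_{a^*}\cap Q'_b\qquad(b\le n-2a_1).$$

**Gluing.** Exchanging the two axes gives a level $b^*\le a_1$ and a bijection $\tilde g\colon Q_{b^*}\to Q'_{b^*}$ with the symmetric properties. By Lemma A.2(3) with $\mu=w_1$, the space $P_{a_1}\cap Q_{a_1}$ is spanned by lines that both $g$ and $\tilde g$ map to their counterparts. A line has only one nonzero vector, so the two maps agree on this space.

By Lemma A.2(1) and the twin condition,
$$P_{a_1}+Q_{a_1}=E=P'_{a_1}+Q'_{a_1}.$$
So $g|_{P_{a_1}}$ and $\tilde g|_{Q_{a_1}}$ combine to a map $G\in\mathrm{GL}(E)$. It satisfies $GP_a=P'_a$ and $GQ_a=Q'_a$ for $\gamma\le a\le n-\gamma$.

For $i\ge\gamma$, Lemma A.2(1) also gives $X_i=(X_i\cap P_{a_1})+(X_i\cap Q_{a_1})$. Hence $GX_i=X_i$, and likewise $GY_i=Y_i$. ∎

### A.4 Proof of Theorem 4.2

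By Proposition 4.1, we may assume that $M=M(\xi,A)$, where $\xi$ is typical and $A$ is minimal, has rank $n$, and satisfies Theorem 4.3.

**The weights recover the rank invariant.** This observation is essentially due to Vipond [19]. Suppose $\mathbf u<\mathbf v$ in both coordinates, and that these coordinates avoid the grades of $M$ and $N$. A suitable weight $\theta$ turns $[\mathbf u,\mathbf v]$ into a square, with some center $\mathbf p$ and side $2d$. Then $M_{\mathbf u}\to M_{\mathbf v}$ has rank at least $k$ exactly when $\lambda^{M^\theta}(\mathbf p,k,1)>d$. Any pair $\mathbf u\le\mathbf v$ can be moved slightly up and to the right to such a pair without changing ranks.

**$N$ has the same grades.** Each coordinate of a point of $\xi_2$ is a coordinate of a relation. So no such point is a generator of $M$. Nor is it a relation of $M$: a new kernel element at that grade would involve that relation, contradicting minimality.

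Thus $\xi_0-\xi_1+\xi_2$ is negative at all $m$ relations of $M$. The module $N$ has the same signed multiset and at most $m$ relations, so its relations have the same grades. It follows that no generator of $M$ belongs to $\xi_2(N)$. Hence the $n$ generators of $M$ are exactly the generators of $N$. We write $N=M(\xi,A')$.

**$A'$ is a twin.** Let $i,j\ge\beta$. Let $\mathbf v$ have the $i$-th $x$-coordinate and the $j$-th $y$-coordinate of the relations, and let $U$ be the set of relations $\le\mathbf v$. Since $z<\beta$, all generators lie below $\mathbf v$.

Given $a,b$, let $I$ index the rows $p_1,\dots,p_a,q_1,\dots,q_b$. Choose $\mathbf u\le\mathbf v$ so that $I$ is exactly the set of generators not $\le\mathbf u$. The cokernel of $M_{\mathbf u}\to M_{\mathbf v}$ has dimension $|I|-\operatorname{rank}A[I,U]$. So the rank invariant determines
$$\dim C(a,b,i,j)=|U|-\operatorname{rank}A[I,U].$$

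**The interleaving.** Take $G$ from Theorem 4.3. By (3), every row is among the first $n-\gamma$ in one of the two orders. So $\ker A=P_{n-\gamma}\cap Q_{n-\gamma}$, and $G\ker A=\ker A'$. Both matrices have rank $n$, so there is $H\in\mathrm{GL}_n(\mathbb Z_2)$ with
$$HA=A'G .$$

Since $A$ and $A'$ are surjective, $AP_a$ and $A'P'_a$ both equal the span of the $n-a$ leftmost generators. Thus $H$ preserves this span for $\gamma\le a\le n-\gamma$, and likewise for the lowest generators.

Therefore $H^{\pm1}$ and $G^{\pm1}$ send each basis vector to a sum of basis vectors that come at most $\gamma$ places later in each coordinate order. By typicality, they raise each coordinate by at most
$$\varepsilon=\frac{\gamma+\log n}{n+m}+2n^{-1/3}.$$
So $H$ maps $F_{\mathbf v}$ into $F_{\mathbf v+(\varepsilon,\varepsilon)}$ and $R_{\mathbf v}$ into $R'_{\mathbf v+(\varepsilon,\varepsilon)}$. The symmetric statement holds for $H^{-1}$. Together they induce an $\varepsilon$-interleaving, and $\varepsilon\le\varepsilon_n$ for a suitable $C$. ∎

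### A.5 Proof of Theorem 4.5

Let $x_0\le\dots\le x_k$ and $y_0\ge\dots\ge y_k$, with $k\ge1$. The corresponding *$k$-staircase* is the zigzag
$$(x_0,y_0)\to(x_1,y_0)\leftarrow(x_1,y_1)\to\cdots\to(x_k,y_{k-1})\leftarrow(x_k,y_k).$$
The path through these points is an interval of $\mathbb R^2$, with the same generalized rank as the zigzag. The use of zigzags for generalized ranks goes back to [11].

**Step 1: worms determine staircases with $9k\le\ell$.** Let $\mathbf p=(\ell-1,1-\ell)$. Define $\phi$ and $\psi$ on the finitely many coordinates of the grades of $M$ and $N$ as follows, and extend them monotonically.

- The map $\phi$ sends coordinates $\le x_0$ to $-1$, those in $(x_{i-1},x_i]$ to $10i-5$, and those $>x_k$ far to the right.
- The map $\psi$ sends coordinates $>y_0$ far up, those in $(y_i,y_{i-1}]$ to $-10i$, and those $\le y_k$ far down.

For $d\le1$ close to $1$, the worm $W_d^\ell(\mathbf p)$ lies in the band $|x+y|\le2$. The lines $x=10i-5$ and $y=-10i$ cut it into $2k+1$ consecutive connected pieces. The module $M^{\phi,\psi}$ is constant on each piece, comparable points lie in the same or adjacent pieces, and the maps between pieces are those of the staircase. So the limit and the colimit over the worm are those of the staircase.

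For $d>1$, the worm reaches $x<-1$, where the module is zero. Hence the staircase has generalized rank at least $r$ exactly when $\lambda^{M^{\phi,\psi}}(\mathbf p,r,\ell)=1$.

Under either hypothesis of the theorem, $M$ and $N$ therefore have equal generalized ranks over all staircases with $k\le12\beta$.

**Step 2: the grades agree.** This step follows [15]. Staircases with $k\le2$ give the dimensions of all spaces in (1) and the ranks of all horizontal and vertical maps. They also give the dimension of the intersection of the two images in $M_{\mathbf v}$, and the codimension of the sum of the two kernels in $M_{\mathbf v-(\delta,\delta)}$. These numbers determine the homology of (1). So $M=M(\xi,A)$ and $N=M(\xi,A')$, and we may assume that $\xi$ is typical.

**Step 3: staircases give ranks of submatrices.** The following formula is in the spirit of the pyramid theorem of [7]. Let $L$ be a downward closed set of relations, with maximal elements $\mathbf v_1,\dots,\mathbf v_k$ from left to right. Let $R_L$ be the span of their columns together with all other columns in $L$. Take a staircase with $(x_j,y_{j-1})=\mathbf v_j$. We claim that its generalized rank is
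$$\dim\big(\operatorname{im}F_{(x_0,y_0)}\cap\operatorname{im}F_{(x_k,y_k)}\big),\quad\text{with images taken in }\mathbb Z_2^n/R_L .\tag{5}$$

Each generator and each relation is present on a connected part of the staircase, if at all. So the colimit is $(\sum_jF_{\mathbf v_j})/R_L$, and the image of the limit lies in the intersection in (5).

Conversely, let $f_0\in F_{(x_0,y_0)}$ and $f_k\in F_{(x_k,y_k)}$ satisfy $f_0+f_k=\sum_jr_j$ with $r_j\in R_{\mathbf v_j}$. Put
$$f_j=f_0+\sum_{i\le j}r_i=f_k+\sum_{i>j}r_i .$$
The first expression involves only generators with $x\le x_j$, and the second only generators with $y\le y_j$. So $f_j\in F_{(x_j,y_j)}$, and the $f_j$ define an element of the limit. This proves (5).

Call a relation *central* if it lies above all generators. Suppose that $L$ contains a central relation, and that $F_{\mathbf v_1}$ and $F_{\mathbf v_k}$ both map onto $\mathbb Z_2^n/R_L$. Using (5) also with $x_0=x_1$, with $y_k=y_{k-1}$, and with both, we obtain the dimensions of the two images and of the whole quotient. We thus obtain the codimension of the sum of the images, which is
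$$|I|-\operatorname{rank}A[I,L],\qquad I=\{\text{generators with }x>x_0\text{ and }y>y_k\}.$$
So if these assumptions hold for both $A$ and $A'$, and $k\le12\beta$, then
$$\operatorname{rank}A[I,L]=\operatorname{rank}A'[I,L].\tag{6}$$

Below we assume that certain submatrices of $A$ have full rank. They are polynomially many, they depend only on $\xi$, and their two dimensions differ by at least $\beta$. By (2) and Proposition 4.1, this assumption holds for almost all modules.

**Step 4: the central minimal columns.** Let $J_0$ be the set of relations that are central and minimal. Then $|J_0|\ge m/(\beta+1)-z$.

Fix a generator $i$, and let $I$ be the set of generators $\ge i$. It has at most $\beta+1$ elements. Equation (6) applies to every nonempty $L\subseteq J_0$ of size at most $\beta+2$. So $A[I,J_0]$ and $A'[I,J_0]$ have the same minimal dependent sets of columns. Over $\mathbb Z_2$, the indicator vectors of these sets span the kernel. Hence the two matrices have the same row space.

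It follows that, on the columns $J_0$, row $i$ of $A'$ is a sum of rows of $A$ of grade $\ge i$. Thus $A'=gA$ on these columns, for a matrix $g$ that respects the grades. Each $A[I,J_0]$ has full row rank, so $g$ has unit diagonal and is a basis change. Replace $A'$ by $g^{-1}A'$. The two matrices now agree on $J_0$.

**Step 5: the other columns.** Take the relations $c\notin J_0$ in order of increasing $x$-coordinate. Let $D$ be the set of relations strictly below $c$. By induction, the columns in $D$ already agree. Choose disjoint sets $L_0,L_1\subseteq J_0\setminus D$, each of size $2\beta$.

At most $z$ generators fail to lie below all relations. On these rows, the columns $L_0$ have full row rank. So every downward closed $L\supseteq L_0$ satisfies the assumptions of Step 3, for both matrices.

For $0\le t\le n-8\beta$, let $I_t$ be the set of generators that are neither among the $t$ leftmost nor among the $n-t-8\beta$ lowest. By (3), these sets cover all rows, each has at most $9\beta$ elements, and consecutive ones share at least $7\beta-1$ rows. Since $z<8\beta$, each $I_t$ has the form required in (6).

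On the rows $I_t$, the columns $J_0$ span everything. Choose a minimal $J\subseteq J_0$ such that, on these rows, the column $A_c$ lies in the span of the columns $D\cup L_0\cup J$. Then $|J|\le9\beta$. Apply (6) to $D\cup\{c\}\cup L_0\cup J'$ for all $J'\subseteq J$. It shows that $J$ is a minimal set with the same property for $A'_c$.

By minimality, both columns equal the sum of the columns in $J$, modulo the columns $D\cup L_0$. So on each $I_t$, the vector $A_c+A'_c$ is a combination of the columns $D\cup L_0$. These at most $3\beta$ columns are independent on each $I_t\cap I_{t+1}$. Hence the coefficients do not depend on $t$, and $A_c+A'_c$ lies in the span of the columns $D\cup L_0$ on all rows.

The same holds with $L_1$. Since the columns $D\cup L_0\cup L_1$ are independent, $A_c+A'_c$ lies in the span of the columns $D$. A basis change now makes $A'_c=A_c$. At the end of the induction $A'=A$, so $N\cong M$. ∎

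### A.6 Proof of Theorem 4.6

Fix a typical $\xi$ with $m=n$, and consider the invertible admissible matrices.

**Counting landscapes.** On the line $\{(s,s+t):s\in\mathbb R\}$, a grade $(x,y)$ appears at $s=\max(x,y-t)$. This orders the rows and the columns. As $t$ runs through $\mathbb R$, each incomparable pair of rows or of columns is transposed once, and comparable pairs are never transposed. Outside a null set of $\xi$, these at most $n^2$ transpositions occur at distinct times and involve adjacent elements.

For given orders, let $V_k$ be the span of the first $k$ columns. A *pivot* of $V_k$ is the position of the last nonzero entry of one of its nonzero vectors. Let $\omega(k)$ be the pivot of $V_k$ that is not a pivot of $V_{k-1}$. The permutation $\omega$ gives the rank of every submatrix formed by last rows and first columns. It therefore gives all ranks along the line. So the sequence of these permutations determines $\lambda^M(\cdot,\cdot,1)$.

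Transposing columns $k$ and $k+1$ changes only $V_k$. So it either keeps $\omega$ or exchanges $\omega(k)$ and $\omega(k+1)$. Exactly one space strictly between $V_{k-1}$ and $V_{k+1}$ has the smaller of the two new pivots. Hence the exchange is forced if $\omega(k)<\omega(k+1)$. By symmetry, rows obey the same rule: an exchange is forced whenever it increases the number of inversions. This is the update rule of [10].

Suppose there are $s_+$ forced exchanges, $s_-$ other exchanges, and $s_0$ transpositions without an exchange. The sequence is determined by its first permutation and by a word with $s_0$ letters "keep" and $s_-$ letters "exchange".

By the Bruhat decomposition, $2^{\binom n2+\operatorname{inv}\omega}$ invertible matrices have a given permutation $\omega$. So, apart from at most $n!\,2^{n^2-n^{3/2}}$ exceptional matrices, the last permutation has at least $\binom n2-n^{3/2}$ inversions. Each exchange changes the number of inversions by one. For the non-exceptional matrices we get $s_-\le s_++n^{3/2}$, and hence
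$$s_0+2s_-\le n^2+n^{3/2}.$$
Words with letters of weights 1 and 2 are counted by Fibonacci numbers, and $\log\frac{1+\sqrt5}2<0.695$. So these matrices produce at most $2^{0.7n^2}$ landscapes.

It follows that all but $o(2^{n^2})$ of the invertible admissible matrices share their landscape with more than $2^{n^2/4}$ admissible matrices.

**Counting a ball.** Let $\varepsilon=1/40$. By typicality, the $i$-th generator from the left is within $o(1)$ of $\frac1{2n}(i,n-i)$. The $i$-th relation is within $o(1)$ of the same point shifted by $(\frac12,\frac12)$.

Suppose $M(\xi,A)$ and $M(\xi,A')$ are $\varepsilon$-interleaved. Lift the two morphisms to the presentations. This gives matrices $H,\tilde H$ on the generators and $\tilde G$ on the relations, with $\tilde HA'=A\tilde G$. Each of them raises grades by at most $(\varepsilon,\varepsilon)$.

No relation lies below a generator shifted by $(2\varepsilon,2\varepsilon)$. So the interleaving identity gives $\tilde HH=1$, and
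$$A'=\tilde H^{-1}A\tilde G .$$
The $(i',i)$ entry of $\tilde H$ or $\tilde G$ can be nonzero only if $|i-i'|\le(2\varepsilon+o(1))n$. Hence there are at most
$$2^{(8\varepsilon+o(1))n^2}<2^{n^2/4}$$
such matrices $A'$.

So for all but $o(2^{n^2})$ of the invertible admissible matrices $A$, some $A'$ with the same landscape presents a module that is not $\varepsilon$-interleaved with $M(\xi,A)$. Proposition 4.1 completes the proof. ∎
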